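# Approximate Minimum Cost Flow for Floating Point Data in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum cost flow in directed networks whose capacities, demands and non-negative costs are floating point numbers with arbitrary exponents. We give a Las Vegas algorithm that decides feasibility exactly and solves the problem with relative error $\varepsilon$. For every fixed $\delta>0$, its expected time on $m$ edges is $m^{1+\delta}$ times a polynomial in $\log(1/\varepsilon)$ and the length of one floating point number. Earlier bounds were exponential in the length of an exponent or at least quadratic in $m$. We also show that, under the $k$-cycle hypothesis, approximating the optimal cost for $m$ flow values at once requires time $m^{2-o(1)}$. For polynomially bounded integers the same task takes almost-linear time.

## 1 Introduction

The fastest flow algorithms are designed for integers, and their running time grows with the number of bits. A floating point number is short, but the integer it stands for may be exponentially longer. Althaus and Mehlhorn [AM97] showed that this does no harm when a maximum flow is wanted up to a small relative error. A bottleneck path reveals the order of magnitude of the answer, and all capacities can then be rounded at a single scale. We ask for the same guarantee for minimum cost flow, where no single scale exists.

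A *float* is a number $\pm a2^z$ with integers $0\le a<2^p$ and $|z|<2^q$. Let $G=(V,E)$ be a connected directed graph with $n$ vertices and $m$ edges. Every edge has a capacity $u_e\ge0$ and a cost $c_e\ge0$, both floats. Every vertex has a demand $b(v)$, given as a sum of floats. There are $O(m)$ summands altogether, and the demands add up to zero. A vector on the edges *routes* $d$ if its net inflow at every vertex $v$ is $d(v)$. A flow $x$ is *feasible* if

(1) $0\le x_e\le u_e$ for every edge $e$, and

(2) $x$ routes $b$.

We write OPT for the least cost $c\cdot x$ of a feasible flow.

Three vertices suffice to show the difficulty. Let $v$ have demand $1$, let $t$ have demand $2^{-k}$, and let $s$ supply both. The edges $(s,v)$, $(v,t)$, $(s,t)$ have capacity $1$ and costs $1$, $0$, $2^{2k}$. Then $\mathrm{OPT}=1+2^k$. If we round away the small demand, or raise the first capacity by $2^{-k}$, the optimum drops to about $1$. Thus even a crude approximation must notice exact cancellations at every order of magnitude.

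Three kinds of algorithms are available.

1. We can convert the data to integers and use the almost-linear algorithm of Chen et al. [CKL+25] or the near-linear algorithm of Wice [Wic26]. The integers may have more than $2^q$ bits, so the time is not polynomial in the input length. Thorup [Tho97] drew attention to this problem.

2. We can use a strongly polynomial algorithm. Orlin's algorithm [Orl93] performs $O(m\log n\,(m+n\log n))$ operations on long numbers. Even for feasibility, the best general bound is $O(mn)$ [Orl13]. Dadush et al. [DOSV25] improve it for structured networks.

3. We can look for an approximation scheme that does not depend on the range of the data. Such schemes are known for maximum flow [AM97], for path problems [BKW19], and for undirected networks without capacities [Fox24]. We know of none for the general problem that is faster than Orlin's algorithm.

Fix $\delta>0$ and let $0<\varepsilon<1$. Our algorithm has the following properties (Theorem 1).

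- It decides without error whether a feasible flow exists.
- If one exists, it returns floats $\tilde x_e$ with $O(\log(m/\varepsilon))$-bit mantissas. There is an exactly feasible flow $x$ with $c\cdot x\le(1+\varepsilon)\mathrm{OPT}$ and $|\tilde x_e-x_e|\le\varepsilon x_e$ on every edge.
- Its expected running time is $m^{1+\delta}(p+q+\log(1/\varepsilon))^{O(1)}$. No unit-cost arithmetic on long numbers is assumed.

We do not obtain the exact optimum in this time, and we do not treat negative costs. The bound is asymptotic, and we make no claim of practicality.

The algorithm first finds a flow that roughly minimizes the largest cost incurred on one edge (Section 2). It improves this flow by solving many small integer problems, each at its own scale (Section 3). The first step needs an exact feasibility test. For this we sweep through the exponents while maintaining an interior point whose coordinates are all of polynomial size. The work at one exponent is paid for by the decrease of a barrier function, so the sweep need not inspect the whole graph at every exponent (Sections 4 and 5). Section 6 shows that approximating the whole cost curve is harder for floats than for small integers.

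Several ideas are borrowed. Contracting edges that carry much flow, and counting the vertices active at a scale, come from [Orl93]. Contraction inside an interior point method was used in [CKL+24] to maintain strong components, and we use the data structure of that paper. Splitting a problem into ranges of magnitude is familiar from shortest paths [KS97]. Section 4 combines exponential penalties [GK07] with repeated routing of a residual demand [She17].

## 2 Bottleneck Flows

We state the feasibility test now and prove it in Section 5.

**Lemma 1** *Given a network and an integer $P\ge2$, a Las Vegas algorithm decides whether a feasible flow exists. If so, it approximates all values $x_e$ and $u_e-x_e$ of one feasible flow $x$ from below, with relative error at most $1/P$. The expected time is $m^{1+\delta}(p+q+\log P)^{O(1)}$.*

We first test the whole network, and then the network formed by the edges of cost zero. This settles infeasible instances and instances with $\mathrm{OPT}=0$. Assume now that $\mathrm{OPT}>0$. For an integer $i$, define capacities

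$$u^i_e=\min\bigl(u_e,\;2^{\,i-\lfloor\log_2c_e\rfloor}\bigr),$$

with $u^i_e=u_e$ if $c_e=0$. Let $i^*$ be the least $i$ for which the capacities $u^i$ admit a feasible flow.

**Lemma 2** $2^{i^*-1}<\mathrm{OPT}<m2^{i^*+1}$.

**Proof:** A feasible flow of cost at most $2^i$ has $c_ex_e\le2^i$ on every edge and therefore obeys $u^i$. This gives the first inequality. The second follows from $c_eu^i_e<2^{i+1}$. ∎

Some optimal flow is an integral multiple of $2^{-2^q}$ on every edge, so $\mathrm{OPT}\ge2^{-2^{q+1}}$. Hence binary search finds $i^*$ with $O(q+\log(pm))$ tests.

Put $i=i^*+1+\lceil\log_2m\rceil$ and $U=2^i$, and replace $u$ by $u^i$. The optimal flows remain feasible, and

$$\mathrm{OPT}\le U\le8m\,\mathrm{OPT},\qquad c_eu_e\le2U\ \text{ for all } e. \tag{1}$$

## 3 An Iterative Improvement Scheme with Many Scales

By (1), an edge that can carry much flow is cheap. From the viewpoint of a much smaller flow it has neither a cost nor a capacity. We use this to separate the scales.

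Let $\sigma$ be a power of two of order $(\varepsilon/m)^2$, with a sufficiently small constant factor, and let $P=\sigma^{-4}$. Take the flow $x$ of Lemma 1 and form its residual network. An edge $e$ gives a forward arc of cost $c_e$ and a backward arc of cost $-c_e$. As capacities $r_a$ we use the approximations of $u_e-x_e$ and $x_e$. In this section $m$ denotes twice the number of edges.

Let $F^*$ be a cheapest circulation with $0\le F^*\le r$. Moving a fraction $1-1/P$ of the way from $x$ to an optimal flow respects $r$. Hence

$$c\cdot x+c\cdot F^*\le\mathrm{OPT}+2mU/P.$$

Discard all arcs of capacity zero, and then all arcs that lie on no directed cycle. The *level* $\ell(a)$ of an arc is the largest integer $\ell$ such that $a$ lies on a directed cycle whose capacities are all at least $P^\ell$. Hierarchical clustering by strong components [Tar83] gives all levels in $O(m\log m)$ steps. Put $\omega_a=P^{\ell(a)}$.

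A feasible circulation is a sum of at most $m$ cycles, so it sends at most $mP\omega_a$ through $a$. We may therefore truncate $r_a$ at $P^2\omega_a$. Then

$$\omega_a\le r_a\le P^2\omega_a,\qquad |c_a|\,r_a\le2U. \tag{2}$$

Call a signed vector on the arcs a *$j$-piece* if it is supported on levels below $j$, has entries of absolute value at most $mP^{j-1}$, and is a circulation once all arcs of level at least $j$ are contracted.

**Lemma 3** *Let $D$ be a sum of $j$-pieces, at most one for each $j$. There is a signed circulation $C$ with $|C_a-D_a|\le(2m^2/P)\,\omega_a$ for all $a$.*

**Proof:** The imbalances of a $j$-piece add up to zero in every component of the arcs of level at least $j$. The positive imbalances total at most $m^2P^{j-1}$. Cancel them along a spanning forest of those arcs. An arc $a$ is used only for $j\le\ell(a)$, and the resulting geometric sum is at most $2m^2P^{\ell(a)-1}$. ∎

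The algorithm never computes these corrections. It maintains a vector $g$, initially zero, in the box

$$-\sigma^2\omega_a\le g_a\le r_a+\sigma^2\omega_a .$$

The invariant is that some circulation $\bar g$ satisfies $|\bar g_a-g_a|\le\sigma^2\omega_a$ for all $a$.

*Window $i$* consists of the arcs of levels $i-2,\dots,i+1$, with all higher levels contracted. In every nonempty window we seek a cheapest signed circulation $D$ such that $|D_a|\le mP^{i+1}$ and $g+D$ stays in the box. Before solving, we round the bounds on $D$ towards zero to multiples of $P^{i-3}$, and we round the costs to multiples of $UP^{-i-2}$.

By (2), this is an integer problem with numbers of size $O(mP^4)$. An instance with $m'$ arcs and integers bounded by $W$ can be solved in expected time $m'\log^{O(1)}(m'+W)$ [Wic26, Theorem 2.1]. Each arc lies in four windows, and union–find constructs all of them.

Windows whose indices agree modulo 4 share no arc. A *round* solves all windows and adds to $g$ the solutions of the cheapest residue class. The solution in window $i$ is an $(i+2)$-piece. By Lemma 3 the invariant therefore survives $O(\log P)$ rounds. Moreover, $g_a$ remains a multiple of $\omega_a/P^4$, so it has a short mantissa.

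To measure the progress of a round, decompose $F^*-\bar g$ into at most $m$ signed cycles that agree with it in sign on every arc. Adding any fractions of these cycles to $g$ keeps it in the box. Assign a cycle to window $i$ if its amount lies in $[P^i,P^{i+1})$. By (2), it contains no arc of level below $i-2$.

Round the amount of the cycle down to a multiple of $P^{i-3}$ and omit the contracted arcs. By (2), each of these two changes alters its cost by at most $2mU/P$. The cycles assigned to a window now form a feasible solution there. Rounding the costs alters the value of any solution by at most $mU/P$ per arc of the window. Finally, $|c\cdot\bar g-c\cdot g|\le2m\sigma^2U$. Hence the solutions of all windows together cost at most

$$c\cdot F^*-c\cdot g+O(m\sigma^2U).$$

The cheapest residue class costs at most a quarter of the total. So a round takes the gap $c\cdot g-c\cdot F^*$ to at most $3/4$ of its value plus $O(m\sigma^2U)$. The gap starts at no more than $2mU$, and after $O(\log P)$ rounds it is at most $O(m\sigma^2U)$.

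It remains to move away from the boundary, so that the corrections do no harm. Fix $\ell$, take the arcs of level $\ell$, and contract the higher levels. Every arc then lies in a strong component. Choose a root, an in-tree and an out-tree in each component. Send one unit along every arc and return it through the root. The resulting values lie in $[1,3m]$.

Scale them by $P^\ell/2^z$, where $6m\le2^z<12m$, and sum over $\ell$. We obtain a vector $h$ with $\omega_a/(12m)\le h_a\le\omega_a/2$. By Lemma 3, some circulation $\bar h$ lies within $\sigma^2\omega_a$ of $h$ on every arc.

Put $f=\sigma h+(1-\sigma)g$ and $F=\sigma\bar h+(1-\sigma)\bar g$. Then $F$ is a circulation, and

$$|F_a-f_a|\le\sigma^2\omega_a,\qquad \frac{\sigma\omega_a}{13m}\le F_a\le\Bigl(1-\frac\sigma3\Bigr)r_a,\qquad c\cdot F\le c\cdot F^*+O(m\sigma U).$$

Augmenting $x$ by $F$ gives a feasible flow $x'$. By (1), its cost is at most $(1+O(m^2\sigma))\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$.

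We output the approximation of $x$ augmented by $f$. Let $a$ be the forward arc of an edge $e$, and take $\omega_a=F_a=0$ if $a$ was discarded. With $O(\log P)$-bit mantissas, the error on $e$ is $O(\sigma^2(x_e+\omega_a+F_a))$. On the other hand, $x'_e\ge F_a+\sigma x_e/3$. The relative error is thus $O(m\sigma)\le\varepsilon$. We have proved the following.

**Lemma 4** *Suppose that (1) holds and the output of Lemma 1 is given. In expected time $m(p+q+\log(m/\varepsilon))^{O(1)}$ we can approximate, with relative error $\varepsilon$ on every edge, a feasible flow of cost at most $(1+\varepsilon)\mathrm{OPT}$.*

## 4 Routing a Demand with Few Terminals

We now prepare the proof of Lemma 1. In this section and the next, $m$ bounds the size of the instance and is sufficiently large. Constant factors may depend on $\delta$, but the constant in an exponent $O(\delta)$ is absolute. We write $\|f\|_w=\sum_ew_e|f_e|$. Circulations may have either sign.

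We use the deterministic, fully dynamic min-ratio cycle solver of [CKL+24, Section 3] in the following form.

**Fact.** *There is a $\gamma_0=m^{o(1)}$ and a data structure that maintains a multigraph with lengths $L_e>0$, gradients $g_e$ and flows, all of polylogarithmic bit length. It has a step size $\xi>0$. Edges can be inserted, deleted, updated and read. A* push *does one of two things:*

- *it certifies that $g\cdot C\ge-\gamma_0\|C\|_L$ for all circulations $C$, or*
- *it implicitly adds a circulation $C$ with $\xi/2\le-g\cdot C\le\xi$ and $\|C\|_L\le-g\cdot C$.*

*After a push it reports a set of edges that includes every edge whose flow has moved by $\xi/L_e$ since its last report or update. Initialization takes time $m^{1+o(1)}$. An operation, including its reports, takes amortized time $m^{o(1)}$.*

To *descend* on a separable convex function $\Xi$, with lengths that depend on the flow, we push and refresh the reported edges until a certificate is returned. Suppose that at all times, also during a push, stored lengths are correct within a factor $1.1$ and stored gradients are correct within $L_e/4$. Put $\gamma=\max(2\gamma_0,\log^2m)$. Then

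$$\text{every push lowers }\Xi\text{ by at least }\max(\xi/4,\ \|C\|_L/3), \tag{3}$$

$$\text{and at the end }\ \nabla\Xi\cdot C\ge-\gamma\|C\|_L\ \text{ for all circulations }C. \tag{4}$$

For a constant $N$ chosen below, set

$$\alpha=m^{-\delta},\quad\eta_i=\gamma^{-3i},\quad\eta=\eta_N,\quad\kappa=\eta/\gamma^3,\quad\lambda=\alpha\kappa^2,\quad\xi=\lambda^3 .$$

Note that $\eta$ and $\kappa$ are $m^{-o(1)}$. Let $B(r)=r-\frac12\ln(1+2r)$.

Consider a graph with a root that is joined to every other vertex by *root edges* in both directions. The edges have weights $w_e$ and are already stored with lengths $2w_e$ and gradients zero. A demand $d$ has fewer than $k$ nonzero entries outside the root. The weights and the absolute values of these entries lie between $m^{-O(1)}$ and $m^{O(1)}$.

**Lemma 5** *Suppose that an unknown vector $\Delta\ge0$ routes $d$. Let $\Gamma=\|\Delta\|_w$, and suppose that $K=\Gamma+k\le m^2$. In amortized time $Km^{O(\delta)}$ we can implicitly compute a vector $f$ that routes $d$ and satisfies*

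$$w_ef_e\ge-\tfrac14,\qquad\|f\|_w=O(K/\eta),\qquad\sum_eB(w_ef_e)\le\Gamma+O(K/\gamma^2).$$

The coefficient of $\Gamma$ is one, although the data structure is only $\gamma$-approximate. Section 5 depends on this.

**Proof:** For each nonzero $d(v)$ outside the root, insert an *auxiliary edge* from the root to $v$ that carries $d(v)$. We drain the auxiliary edges in $N$ rounds. The ordinary and auxiliary edges together always route $d$.

At the start of round $i$, let $a$ be the flow on the ordinary edges, $J$ the set of auxiliary edges, and $V_j$ the flow on $j\in J$. We maintain

$$|w_ea_e|=O(\kappa),\qquad\|a\|_w=O(K/\eta_{i-1}),\qquad|J|=O\bigl(K/(\kappa\eta_{i-1})\bigr). \tag{5}$$

*One round.* Let $r_e$ be $w_e$ times the change of the flow on $e$ during the round, and let $v_j$ be the current flow on $j$. A clock $\tau$ runs from $0$ to $1-2\gamma\alpha$. Define

$$E_e=e^{-\gamma r_e},\qquad H(r)=r+\frac{e^{-\gamma r}-1}{\gamma},\qquad z_j=\frac{v_j-(1-\tau)V_j}{\alpha V_j},$$

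$$\Xi=\sum_eH(r_e)+\sum_{j\in J}(\cosh z_j-1).$$

All terms of $\Xi$ are non-negative and initially zero. We advance the clock in steps of $\alpha\lambda$, the last possibly shorter. After each step we refresh the auxiliary edges and descend on $\Xi/\eta_i$ with lengths

$$L_e=w_e(1+E_e),\qquad L_j=\frac{\lambda\cosh z_j}{\eta_i\,\alpha|V_j|}.$$

The reports determine $r_e$ within $O(\xi)$ and $z_j$ within $O(\lambda^2)$, which is accurate enough for (3) and (4). In particular, an edge that has not been reported in this round keeps length $2w_e$ and gradient zero.

We bound the growth of $\Xi$ caused by the clock. The vector that equals $\Delta-a$ on the ordinary edges and $-V$ on the auxiliary edges is a circulation. Applying (4) to it gives

$$\sum_j\frac{\sinh z_j}{\alpha}\le\sum_e(1-E_e)w_e(\Delta_e-a_e)+\gamma\eta_i\sum_e(1+E_e)w_e(\Delta_e+|a_e|)+\gamma\kappa^2\sum_j\cosh z_j .$$

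This also holds at $\tau=0$, where the gradient vanishes. The left side is $\partial\Xi/\partial\tau$. Taking a finite step adds at most $\kappa^2\sum_j\cosh z_j$ to this rate.

The coefficient of $w_e\Delta_e$ on the right is at most $1+\gamma\eta_i$, however large $E_e$ may be. This is where $\Delta\ge0$ is used. For the terms containing $a_e$, we use $1+E_e\le2+|1-E_e|$ and $|1-E_e|\le\gamma(H(r_e)+|r_e|)$. The rate is therefore at most

$$(1+\gamma\eta_i)\Gamma+2\gamma\eta_i\|a\|_w+O(\kappa\gamma)(\Xi+\|r\|_1)+2\gamma\kappa^2(\Xi+|J|). \tag{6}$$

Let $\Psi$ be $\Xi$ plus $\eta_i/3$ times the total $w$-length, on ordinary edges, of the pushes of this round. By (3), pushes do not increase $\Psi$. Also $\|r\|_1\le3\Psi/\eta_i$. By (5), the rate (6) is thus at most $\Gamma+O((K+\Psi)/\gamma^2)$. The clock runs for less than one unit of time, so throughout the round

$$\Xi\le\Psi\le\Gamma+O(K/\gamma^2),\qquad\|r\|_1=O(K/\eta_i). \tag{7}$$

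The clock raises $\Xi$ by $O(K)$ in total. Hence the round has $O(K/(\xi\eta_i))$ pushes that add a circulation, and $O((|J|+1)/(\alpha\lambda))$ operations caused by clock steps. Both numbers are $Km^{O(\delta)}$.

Since $\Xi\le2m^2$ and $\gamma\ge\log^2m$, we have $r_e\ge-1/10$ and $|z_j|\le\gamma$. At the end of the round, therefore,

$$\gamma\alpha\le v_j/V_j\le3\gamma\alpha. \tag{8}$$

*Between rounds.* If the estimate of $|r_e|$ is at least $\kappa$, we move the estimated change of flow from $e$ to a new auxiliary edge parallel to $e$. We call this edge a *copy*. All remaining changes on ordinary edges become part of $a$, and the old auxiliary edges are kept. We reset the lengths and gradients of the reported edges.

By (7), the new copies have total $w$-length $O(K/\eta_i)$, and there are $O(K/(\kappa\eta_i))$ of them. This restores (5).

*The end.* After round $N$ we create no copies. We return the flow of each copy to its edge, put the flow of the initial auxiliary edges on root edges of the appropriate direction, and reset the data structure. Let $\rho_e$ be $w_e$ times the flow that $e$ receives in this step.

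By (8), every round shrinks all auxiliary flows by a factor $m^{-\delta+o(1)}$ and preserves their signs. For a sufficiently large constant $N$, it follows that $\|\rho\|_1\le K/\gamma^2$ and $\rho_e\ge-o(1)$. Hence

$$w_ef_e=r_e+w_ea_e+\rho_e\ge-1/4,\qquad\|f\|_w=O(K/\eta).$$

On $[-1/4,\infty)$ we have $|B'(r)|\le\min(1,4|r|)$, and a comparison of derivatives shows $B\le H$. Consequently

$$\sum_eB(w_ef_e)\le\sum_eH(r_e)+O(\kappa)(\|r\|_1+\|a\|_w)+\|\rho\|_1\le\Gamma+O(K/\gamma^2).\qquad∎$$

## 5 An Exact Feasibility Test

We first remove the capacities. Replace each edge $e=(v,v')$ by a new vertex of demand $u_e$ with uncapacitated edges from $v$ and $v'$, and subtract $u_e$ from $b(v')$. The two new edges carry $x_e$ and $u_e-x_e$. Add a root of demand zero, together with its root edges.

Split all demands into signed powers of two, called *terms*. From now on $m$ bounds the numbers of vertices, edges and terms. This enlarges $m$ by a factor $O(p)$.

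The original costs play no role here. Give every edge an independent uniform cost from $\{1,\dots,2m\}$, and add $m^3$ on the root edges. For the analysis, fix an optimal flow $x^*$ and an integral optimal dual solution. Let $s^*$ be its vector of reduced costs. Then $0\le s^*_e\le m^4$ and $s^*\cdot x^*=0$.

### The sweep

Let $R=m^7$, and define

$$\varphi(y)=\ln\frac Ry+\frac1{Ry},\qquad w(y)=-\varphi'(y),\qquad\Phi(y)=\sum_e\bigl(s^*_ey_e+\varphi(y_e)\bigr).$$

We maintain a vector $y>0$. It starts as a circulation with entries between $1/R$ and $(m+1)/R$, balanced by the root edges. Initially $\Phi=O(m\log m)$.

Along circulations $s^*$ and $c$ agree, so we can descend on $\Phi$ without knowing $s^*$. *Centering* is descent on $\Phi$ with lengths $(\kappa/\gamma)w(y_e)$. By (4), it ends with

$$\nabla\Phi(y)\cdot C\ge-\kappa\|C\|_{w(y)}\quad\text{for all circulations }C. \tag{9}$$

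We keep one data structure for centering and one for Lemma 5. The value $y_e$ is an explicit offset plus the flows stored in the two. Their reports determine $y_e$ within relative error $O(\xi\gamma/\kappa)$, which suffices for (3) and (4). For Lemma 5 we store weights between $w(y_e)$ and $(1+\gamma^{-2})w(y_e)$, and hold them fixed during a call.

Whenever, outside such a call, the stored value of $y_e$ reaches $m^2$, we *contract* $e$ and delete loops. Before doing so, we make the cost of $e$ zero by a change of potential at one of its ends. We reinsert the edges at the end that has absorbed fewer edge endpoints, so each edge is reinserted $O(\log m)$ times. Demands are added when vertices merge.

We shall prove that $\Phi=O(m\log m)$ throughout. Since $s^*$ is integral, every contracted edge then has $s^*_e=0$. Contraction therefore preserves $s^*$ on the other edges and keeps the costs polynomially bounded.

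Let $Q$ be the least power of two that is at least $m^{14}$. Phase $0$ only centers, and we put $d_0=0$. Phase $j\ge1$ has a scale $t_j$, which is a power of two, and consists of three steps.

1. If $d_{j-1}\ne0$ in the current graph, put $t_j=2t_{j-1}$. Otherwise choose $t_j$ so that the largest unread term, multiplied by $t_j$, has absolute value $1/Q$. Stop if there is no such term.
2. Read all terms whose scaled absolute value is $1/Q$. Obtain $d_j$ by adding these scaled terms to $2d_{j-1}$, balancing at the root.
3. Route $d_j$ by Lemma 5, add the result to $y$, and center.

Only steps 1 and 2 look at exponents. All numbers in step 3 are of polynomial size.

### Analysis

We argue by induction over the phases. The bounds $\Phi=O(m\log m)$ and $K_j\le m^{1+o(1)}$, proved below, keep every $y_e$ between $m^{-9}$ and $R$. Indeed, the lower bound follows from the term $1/(Ry)$. For the upper bound, $y_e\le2m^2$ before routing, and routing adds at most $y_e\|f\|_w$. Thus $\varphi(y_e)\ge0$ and $w(y_e)\le2m^{11}$.

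Let $k_j$ be one more than the number of nonzero entries of $d_j$ outside the root. After phase $j$, the vector $y$ routes $d_1+\dots+d_j$. This sum equals $2d_j$ minus all scaled terms added so far in step 2. Since $y_e\le2m^2$, we get $|d_j(v)|=O(m^3)$ after the phase.

A nonzero entry has absolute value at least $1/Q$, and it doubles in every phase until its vertex merges or receives a term. There are $O(m)$ such events. Hence

$$\sum_jk_j=O(m\log m). \tag{10}$$

Let $y^j$ be the vector at the start of phase $j$, and let $\Phi_j=\Phi(y^j)$. The scaled unread terms total at most $m/Q$. So $d_j$ is routed by a vector $\Delta_j\ge0$ that consists of $t_jx^*$ on the surviving edges and at most $m/Q$ additional flow on root edges. Put

$$\Gamma_j=\|\Delta_j\|_{w(y^j)},\qquad K_j=\Gamma_j+k_j,\qquad K_0=0.$$

Complementary slackness gives

$$\nabla\Phi(y^j)\cdot\Delta_j\le-\Gamma_j+1/m. \tag{11}$$

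*Routing hardly raises $\Phi$.* Since $\varphi''\le2w^2$, the function $1/w$ is 2-Lipschitz. Integrating gives, for $w(y)f\ge-1/4$,

$$\varphi(y+f)-\varphi(y)+w(y)f\le B(w(y)f).$$

Now let $f$ be the vector from Lemma 5. Applying (9) to $\Delta_j-f$ and using (11) gives $\nabla\Phi(y^j)\cdot f\le-\Gamma_j+O(K_j/\gamma^2)$. The last bound of Lemma 5 then cancels $\Gamma_j$. Using the slightly larger stored weights only increases $B$, and changes $\Gamma_j$ by at most $\Gamma_j/\gamma^2$. Thus, for some constant $A$,

$$\Phi(y^j+f)\le\Phi_j+AK_j/\gamma^2. \tag{12}$$

Centering and contraction do not raise $\Phi$. Hence

$$G_j=\Phi_j-\Phi_{j+1}+AK_j/\gamma^2$$

is non-negative and bounds the decrease during centering. By Lemma 5 and (3), summing over the surviving edges,

$$\sum_e|\varphi(y^j_e)-\varphi(y^{j+1}_e)|=O(K_j/\eta+\gamma G_j/\kappa). \tag{13}$$

*An expensive phase is preceded by a large decrease.* Write $y=y^{j+1}$, and let $y'$ be $y^j$ restricted to the surviving edges. Then $\Phi(y')\le\Phi_j$, and $y-y'$ routes $d_j$. By step 2, the vector $y'-y+\Delta_{j+1}/2$ is a circulation up to a total flow of $m/Q$ on root edges. Let

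$$D_e=\varphi(y'_e)-\varphi(y_e)+w(y_e)(y'_e-y_e)\ge0 .$$

Then $\nabla\Phi(y)\cdot(y'-y)=\Phi(y')-\Phi(y)-\sum_eD_e$. Therefore (9) and (11) yield

$$\frac{\Gamma_{j+1}}3\le\Phi_j-\Phi_{j+1}+\sum_e\bigl(\kappa w(y_e)|y'_e-y_e|-D_e\bigr)+O(1).$$

Each summand is at most $4\kappa|\varphi(y'_e)-\varphi(y_e)|$. For $y'_e\le2y_e$, this holds because $w\ge w(y_e)/4$ between the two points. Beyond $2y_e$ we have $w(y'_e)\le w(y_e)/2$, so the summand decreases in $y'_e$ while the bound increases. With (13) we obtain

$$\Gamma_{j+1}=O(\gamma G_j+K_j/\gamma^2+1). \tag{14}$$

The $G_i$ telescope, so $\sum_{i\le j}G_i\le\Phi_0+(A/\gamma^2)\sum_{i\le j}K_i$. Summing (14) and using (10), we get

$$\sum_{i\le j+1}K_i\le O(\gamma m\log m)+O(1/\gamma)\sum_{i\le j}K_i .$$

Hence $\sum_{i\le j+1}K_i=O(\gamma m\log m)$. By (12), $\Phi=O(m\log m)$ throughout phase $j+1$. This closes the induction.

The calls of Lemma 5 take total time $m^{1+O(\delta)}$. So do the $O(\sum_jG_j/\xi)$ centering pushes.

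The run does not depend on the dual solution used in the analysis. Also, with the potential of the root fixed at zero, the optimal dual solutions form an integral polytope. We have therefore shown the following.

**Lemma 6** *Apart from sorting and comparing exponents, the sweep takes time $m^{1+O(\delta)}$. The contracted edges form a forest $T$ whose components have total demand zero. Every edge of $T$ has reduced cost zero in every optimal dual solution.*

### Recovering a flow

**Proof of Lemma 1:** If the original network is feasible, shortest paths in an optimal residual network give optimal potentials that differ by at most $2m^2$. No root edge is tight for these potentials. So if $T$ contains a root edge, we correctly report infeasibility.

Otherwise consider the unique signed flow on $T$ that routes $b$. If it is non-negative, it gives a feasible flow. If it is not, we start again with new random costs.

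An attempt succeeds whenever the optimal flow $x^*$ is unique. In that case its support is a forest, and by Lemma 6 and strict complementarity the support contains $T$. Hence the flow on $T$ is $x^*$.

Uniqueness has probability at least $1/2$, by the isolation argument of [GSW12]. If it fails, some edge is empty in one optimal flow and used in another. With the other costs fixed, this happens for at most one cost of that edge, since at any larger cost no optimal flow uses it. A union bound over the edges finishes the argument.

The flow on an edge of $T$ is, up to sign, the sum of the terms in a subtree. Store such a sum in base 4 with digits in $\{-2,\dots,2\}$, keeping only the nonzero digits in a search tree. Every carry lowers the sum of the absolute values of the digits, so adding a digit costs $O(1)$ amortized tree operations.

Merging smaller subtrees into larger ones produces all sums, one after another, with $O(m\log m)$ digit additions. The digits below the leading one contribute at most two thirds of its place value. Hence the first $O(\log P)$ positions give the sign and the required approximation. Finally, replace $\delta$ by a suitable constant fraction of it. ∎

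Lemmas 1, 2 and 4 combine to give the main result.

**Theorem 1** *Fix $\delta>0$. Consider a network with $m$ edges whose capacities and costs are non-negative floats and whose demands are sums of $O(m)$ floats altogether, all with $p$-bit mantissas and $q$-bit exponents. Given $0<\varepsilon<1$, a Las Vegas algorithm decides whether the network is feasible. If it is, the algorithm returns floats $\tilde x_e$ such that some feasible flow $x$ satisfies*

$$c\cdot x\le(1+\varepsilon)\mathrm{OPT}\qquad\text{and}\qquad|\tilde x_e-x_e|\le\varepsilon x_e\ \text{ for all } e.$$

*The expected running time is $m^{1+\delta}(p+q+\log(1/\varepsilon))^{O(1)}$.*

## 6 Many Flow Values at Once

Let $\mathrm{OPT}(F)$ be the least cost of sending $F$ units from $s$ to $t$. Suppose that we want $\mathrm{OPT}(F)$ within a factor of two for each of up to $m$ given values of $F$.

For non-negative integer data bounded by a polynomial in $m$, the function $\mathrm{OPT}(F)$ is monotone and passes $O(\log m)$ powers of two. Binary search locates these places with $O(\log^2m)$ flow computations. For floats, we can apply Theorem 1 to every value separately. We show that nothing much faster should be expected.

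The *$k$-cycle hypothesis* [AHR+19] states that for every $\delta>0$ there is a $k$ such that no algorithm, even a randomized one, detects a directed cycle of length $k$ in an $m$-edge graph in time $O(m^{2-\delta})$.

Given a graph without isolated vertices, color its vertices at random with the residues modulo $k$. Keep only the edges that lead from one color to the next. A fixed $k$-cycle survives with constant probability. Let $v_1,\dots,v_h$ be the vertices of color zero, and redirect the edges entering $v_j$ to a new vertex $v'_j$. A $k$-cycle survives exactly if some $v_j$ reaches $v'_j$.

Let $Z=32$, and give all these edges cost zero and capacity $Z^{h+1}$. For each $j$, add edges $(s,v_j)$ and $(v'_j,t)$ of *index* $j$. Add an edge $(s,t)$ of index $h+1$. An edge of index $j$ has capacity $Z^j$ and cost $Z^j$.

If $v_j$ reaches $v'_j$, then $\mathrm{OPT}(Z^j)\le2Z^{2j}$. Otherwise every path from $s$ to $t$ uses an edge whose index differs from $j$. The edges of smaller index have total capacity less than $Z^j/2$. So at least half of the flow pays $Z^{j+1}$ or more per unit, and $\mathrm{OPT}(Z^j)\ge16Z^{2j}$. An estimate within a factor of two distinguishes the two cases.

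**Theorem 2** *Assume the $k$-cycle hypothesis, and let $\delta>0$. No algorithm approximates $\mathrm{OPT}(F)$ within a factor of two for $m$ given values of $F$ in time $O(m^{2-\delta})$. This holds even for acyclic networks in which all nonzero data are powers of two with $O(\log m)$-bit exponents.*
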